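# Why Counting Missing Links Suffices to Start Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly masked neural network can represent any target network if it is wider by a factor proportional to $1/\log(1/\text{sparsity})$. This is the main theorem of Gadhikar, Mukherjee and Burkholz (2023). We prove it with the original constants by a single union bound, which needs no independence between neurons or layers. The same count also covers a random input layer, whose block structure the original proof takes as given. There one constant must change: we show that the printed one is too small in general and that ours is optimal. The accompanying lower bound follows in three lines. For the secondary result on strong lottery tickets, we replace Lueker's subset sum theorem by a one-step contraction. The resulting self-contained ticket theorem has logarithmic overparameterization at every fixed depth, but depends on the depth more strongly than the printed one.

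## 1 Introduction

Large neural networks are expensive to train, and so is the search for their sparse trainable subnetworks (Frankle & Carbin, 2019). A random mask costs almost nothing and often performs nearly as well (Liu et al., 2022). Gadhikar, Mukherjee and Burkholz (2023), henceforth GMB, explain this by expressiveness. Their main result, Theorem 2.2, says that a sufficiently wide random mask with one extra layer supports an exact representation of a given target. How much probability theory does this explanation need?

GMB copy every target neuron several times. They use independence across neurons and layers to write the success probability as a product, distribute the allowed error over its factors, and estimate the resulting roots. They do so in turn for shallow, deep and convolutional targets. The product formula presupposes that the first layer supplies equally many copies of every input, which a sparse random first layer need not do.

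We keep the copies and drop the product. It is enough to count the expected number of missing links. Since this count ignores dependencies, it applies unchanged when the numbers of copies are random.

**Contributions**

1. We prove GMB's main theorem by one count that covers all depths, convolutions and the random first layer (Theorem 2.1). Our only change to the widths concerns the first layer and is unavoidable (Proposition 2.2).
2. We obtain their lower bound from isolated inputs, without counting paths (Theorem 2.3).
3. We prove the subset sum lemma, the one substantial external tool in their theory, from a single contracting potential and Markov's inequality (Lemma 2.4). The same count then yields strong lottery tickets (Theorem 2.5).

### 1.1 Related Work

Widening a network by duplicating neurons appears in Net2Net (Chen et al., 2016). Burkholz (2022) used copies to find lottery tickets with only one extra layer, and GMB carried this construction over to random masks. Our choice of weights is theirs. Otsuka et al. (2025) extend GMB's results to partially frozen networks and build on the original proofs. Random labels combined with a union bound are a classical device, used for instance for domatic partitions (Feige et al., 2002).

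Strong lottery tickets were shown to exist by Malach et al. (2020). Pensia et al. (2020) obtained logarithmic overparameterization from the subset sum theorem of Lueker (1998). Lueker tracks the measure of the approximable targets, transforms it logarithmically and applies Azuma's inequality. The simplest earlier proof known to us is by da Cunha et al. (2023), and Kumar & Natale (2026) follow it in the discrete setting. It splits the growth into two phases and uses stopping times, a reverse Markov inequality, domination by geometric variables and Hoeffding's inequality.

We take the growing set and its expected growth from Lueker. Our addition is that the *odds* against being approximable contract in expectation at every step. This removes both the phases and the concentration inequalities.

## 2 Expressiveness of Randomly Masked Networks

**Background and Notation.** Inputs lie in $[a,b]^d$ with $a<b$, logarithms are natural, and $\phi(t)=\max\{t,0\}$. The target $f_T$ computes
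$$x^{(0)}=x,\qquad x^{(l)}=\phi\big(W^{(l)}x^{(l-1)}+b^{(l)}\big),\quad l=1,\dots,L.$$
Its widths are $n_{T,l}$, with $n_{T,0}=d$, and $W^{(l)}=(w^{(l)}_{ij})$ has $m_{T,l}\ge1$ nonzero entries. The source $f_S$ reads the same input and has layers $0,\dots,L$ of widths $n_{S,l}$. The last activation may be omitted in both networks.

**ER Networks.** In an Erdős–Rényi (ER) source, each edge entering layer $l$ is present independently with probability $p_l$. We take $p_0\in(0,1]$ and $p_l\in(0,1)$ for $l\ge1$. As in GMB, the source *represents* $f_T$ if some subnetwork, with suitably chosen weights and biases, equals $f_T$ on $[a,b]^d$.

**The First Layer.** GMB assume *flow preservation* in layer $0$. A neuron without an incoming edge receives one from a uniformly random input, or its edges are resampled until it has one. Afterwards, inputs without an outgoing edge may receive further edges. Between these two steps, let each neuron of layer $0$ pick one of its inputs uniformly as its *parent*. By symmetry, the parents are independent and uniform on $\{1,\dots,d\}$. They are also independent of the later masks.

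GMB's proof uses a stronger property. We say that the first mask has *equal blocks* if layer $0$ splits into $d$ sets of the same size such that every neuron in the $j$-th set is joined to input $j$. This always holds if $p_0=1$. We treat both assumptions at once.

### 2.1 Exact Representation in ER Networks

**Targets of Any Depth.**

**Theorem 2.1 (Representation of $L$-layer targets).** *Let $\delta\in(0,1)$ and $n_{S,l}=q_l\,n_{T,l}$ for $l=0,\dots,L$, where the $q_l$ are positive integers with $q_L=1$ and*
$$q_{l-1}\ \ge\ \frac{1}{\log(1/(1-p_l))}\,\log\frac{L\,m_{T,l}\,q_l}{\delta},\qquad l=1,\dots,L. \tag{1}$$

*(a) Given any first mask with equal blocks, $f_S$ represents $f_T$ with probability at least $1-\delta$.*

*(b) Under flow preservation alone, the same conclusion holds for every $p_0>0$, provided that*
$$q_0\ \ge\ \frac1{p_1}\log\frac{L\,m_{T,1}\,q_1}{\delta}.$$

*Proof.* Label the source neurons of each layer $l\ge1$ by the target neurons of that layer in a fixed way, using every label $q_l$ times. Outputs get their own index. Label a neuron of layer $0$ by its block in case (a) and by its parent in case (b).

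A *request* in layer $l\ge1$ is a pair $(u,j)$, where $u$ is a source neuron with label $i$ and $w^{(l)}_{ij}\ne0$. It is *missed* if no neuron of layer $l-1$ with label $j$ has an edge to $u$. Layer $l$ has $m_{T,l}q_l$ requests. Each is missed with probability
$$(1-p_l)^{q_{l-1}},\qquad\text{or}\qquad (1-p_1/d)^{q_0d}\le e^{-p_1q_0}\quad\text{for $l=1$ in case (b).}$$
By assumption this is at most $\delta/(L\,m_{T,l}q_l)$. So with probability at least $1-\delta$, no request is missed.

For every request keep one such edge, with weight $w^{(l)}_{ij}$, and give every neuron the bias of its label. In layer $0$, keep only the edge from the label $j$, with weight $1$ and bias $s=\max\{0,-a\}$, so that the neuron outputs $x_j+s$. Cancel this shift by subtracting $s\sum_j w^{(1)}_{ij}$ from the biases in layer $1$. By induction on $l\ge1$, every neuron outputs the value of its label. ∎

Part (a) is GMB's Theorem 2.2 with exactly their widths and with the hypothesis that their proof uses. The case $L=2$ is their Theorem 2.1.

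The proof also covers convolutions. Read "channel" for "neuron", use $1\times1$ filters in layer $0$, and make one request for each nonzero filter entry. By linearity, different entries of a filter may be served by different copies of a channel. As in the original construction, cancelling a shift $s>0$ requires that layer $1$ has no zero padding.

**The Cost of a Random First Layer.** GMB state that (1) suffices for arbitrary $p_0>0$ under flow preservation. Part (b) raises the bound on $q_0$ by the factor $\log(1/(1-p_1))/p_1$, which is below $1.06$ at sparsity $0.9$. This change is necessary.

**Proposition 2.2 (The factor $1/p_1$ is optimal).** *Fix $p_1\in(0,1)$ and $0<c<1/p_1$. Let $f_T(x)=(\phi(x_j-a))_{j\le d}$, so that $L=1$ and $m_{T,1}=d$. Let $p_0=d^{-3}$, $q_0=\lceil c\log d\rceil$ and $q_1=1$. Under flow preservation, the probability that $f_S$ represents $f_T$ tends to $0$ as $d\to\infty$.*

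*Proof Outline:* Each neuron of layer $0$ essentially sees only its parent. Joining every input $j$ to output $j$ is then a coupon collector problem, which needs about $(d/p_1)\log d$ neurons. The full proof is in Appendix A.1.

If $1/\log(1/(1-p_1))<c<1/p_1$, this example satisfies (1) for any fixed $\delta$ and all large $d$. Hence (1) and flow preservation alone do not imply the conclusion of the theorem.

**Necessity of Overparameterization.** The next statement is GMB's Theorem 2.3. It concerns an ER mask without repairs.

**Theorem 2.3 (Lower bound).** *There is a target $f_T(x)=\phi(w^\top x+\beta)$ that a one-hidden-layer ER source of density $p$ represents with probability less than $1-\delta$ whenever its width satisfies*
$$n<\frac{1}{\log(1/(1-p))}\,\log\frac{1}{1-(1-\delta)^{1/d}}.$$

*Proof.* The target $\phi\big(\sum_j(x_j-a)\big)$ depends on every input, so every input needs an outgoing edge. These $d$ events concern disjoint sets of edges. They all occur with probability $(1-(1-p)^n)^d<1-\delta$. ∎

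**What the Count Uses.** Part (a) needs only one property of the masks in layers $l\ge1$: any $q$ given edges into the same neuron are all absent with probability at most $(1-p_l)^q$. It therefore also holds if exactly a fraction $p_l$ of the edges is drawn uniformly, per layer or per neuron. The masks of these layers may depend on each other arbitrarily.

### 2.2 Strong Lottery Tickets

A strong lottery ticket keeps the random initial weights. A request must then be met by a subset of edges whose weights add up to approximately the target weight. We write $|E|$ for Lebesgue measure.

**Lemma 2.4 (Subset sum approximation).** *Let $\alpha>0$ and $\epsilon\in(0,1)$. Let $Y_1,\dots,Y_n$ be independent with $\mathbb P(Y_k\in E)\ge\alpha|E|$ for all Borel sets $E\subset[-1,1]$. With probability at least $1-8\epsilon^{-2}e^{-\alpha n/2}$, every $z\in[-1,1]$ is within $\epsilon$ of a subset sum of the $Y_k$.*

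*Proof.* Put $h=\epsilon/2$ and
$$A_0=[0,h],\qquad A_k=\big(A_{k-1}\cup(A_{k-1}+Y_k)\big)\cap[0,1],\qquad v_k=|A_k|.$$
Every point of $A_k$ is within $h$ of a subset sum, and $v_{k-1}\le v_k\le2v_{k-1}$.

Condition on $Y_1,\dots,Y_{k-1}$. A point $y\in[0,1]\setminus A_{k-1}$ enters $A_k$ if $Y_k$ lies in $y-A_{k-1}\subset[-1,1]$, which has probability at least $\alpha v_{k-1}$. Integrating over $y$ shows that $v_k-v_{k-1}$ has conditional mean at least $\alpha v_{k-1}(1-v_{k-1})$.

The odds $R_k=(1-v_k)/v_k$ satisfy
$$R_{k-1}-R_k=\frac{v_k-v_{k-1}}{v_kv_{k-1}}\ \ge\ \frac{v_k-v_{k-1}}{2v_{k-1}^2},$$
and the right side has conditional mean at least $\frac\alpha2R_{k-1}$. Hence
$$\mathbb E R_n\le(1-\alpha/2)^nR_0\le e^{-\alpha n/2}/h.$$

If some $z\in[0,1]$ has no subset sum within $2h$, then $A_n$ misses $[z-h,z+h]\cap[0,1]$, so $R_n\ge1-v_n\ge h$. By Markov's inequality this has probability at most $h^{-2}e^{-\alpha n/2}$. The same argument for $-Y_k$ covers $[-1,0]$. ∎

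GMB's Lemma 2.4 concerns a fixed $z$ and $Y_k=M_kX_k$, with independent $M_k\sim\mathrm{Ber}(p)$ and $X_k\sim U[-1,1]$. Here $\alpha=p/2$. With $t=\min\{\epsilon,\delta\}$, the failure probability is at most $\delta$ once
$$n\ge\frac{24}{p}\log\frac1t .$$
For $t\le1/2$ this follows from $8t^{-2}t^6\le t$. For $t>1/2$, either the empty sum works or any single $Y_k\in\operatorname{sgn}(z)[1/2,1]$ does, and $(1-p/4)^n\le t$.

This gives their bound $C\log(1/t)/\log(1/(1-p))$ whenever $p$ is bounded away from $1$, with $C=34$ for $p\le1/2$. No absolute constant works as $p\to1$, since that bound would then allow $n=1$.

For the next theorem, the target parameters lie in $[-1,1]$. The source weights and biases are independent $U[-1,1]$ variables, independent of the masks, and both may be pruned. We assume flow preservation and $n_{S,L}=n_{T,L}$, and we put $\nu_l=n_{T,l}+1$ and $B_l=\sup_x\|x^{(l)}\|_1$.

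**Theorem 2.5 (Strong lottery tickets in ER networks).** *Let $\epsilon,\delta\in(0,1)$. Suppose that for $l=1,\dots,L$,*
$$n_{S,l-1}\ge\frac{64\,\nu_{l-1}}{p_l}\log\frac{32L\,\nu_{l-1}\,n_{S,l}}{\delta\,\eta_l^2},\qquad \eta_l=\frac{\epsilon}{L(1+B_{l-1})\prod_{k=l}^{L-1}n_{S,k}}. \tag{2}$$
*Then, with probability at least $1-\delta$, pruning alone yields a subnetwork of $f_S$ that approximates every output of $f_T$ within $\epsilon$ on $[a,b]^d$.*

*Proof Outline:* We label neurons at random and count missed requests as before. A wrong label or an absent edge merely makes a variable in Lemma 2.4 zero, so no block sizes have to be estimated. The full proof is in Appendix A.2.

Like (1), condition (2) is solved backwards from the output. For fixed $L$ it gives
$$n_{S,l-1}=O\Big(\frac{n_{T,l-1}}{p_l}\log\frac{\max_k\nu_k\,(1+\max_kB_k)}{\epsilon\,\delta\,\min_{k\ge1} p_k}\Big).$$

GMB's Theorem 2.5 asserts more for growing depth. Its tolerance, imported from Burkholz (2022), contains norms of the target layers where $\eta_l$ contains source widths. We do not prove that form. Different copies of a neuron carry different errors, so we can bound their effect only by the absolute values of the kept weights, and not by their signed sum. This issue does not affect Theorem 2.1, where all copies are exact.

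## 3 Conclusions

Random masks are expressive because $q$ copies of a neuron reduce the chance of a missing link from $1-p$ to $(1-p)^q$. Summing this over the required links proves the representation theorem, and the same sum gives the optimal constant for a random first layer. When the weights cannot be changed, the only further probabilistic ingredient is the contraction in Lemma 2.4.

## A Appendix

### A.1 Optimality of the First-Layer Width

*Proof of Proposition 2.2.* Let $n=q_0d$. Before repair, the first mask has $ndp_0=q_0/d\to0$ edges in expectation. So with probability $1-o(1)$, its only edges after repair are the parent edges and edges leaving inputs that are nobody's parent. Let $Z$ be the number of such inputs. Then
$$\mathbb EZ=d(1-1/d)^n=d^{1-c+o(1)}.$$

Call input $j$ *lost* if no neuron with parent $j$ has an edge to output $j$. The number $N$ of lost inputs has mean
$$\mu=d(1-p_1/d)^n=d^{1-cp_1+o(1)}\to\infty.$$
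Two given inputs are both lost with probability $(1-2p_1/d)^n\le(1-p_1/d)^{2n}$, so $\operatorname{Var}N\le\mu$. Since $\mathbb EZ=o(\mu)$, the inequalities of Chebyshev and Markov give $N>\mu/2>Z$ with probability $1-o(1)$.

Some lost input $j$ is therefore a parent and has only parent edges. No path joins it to output $j$, so that output cannot equal $\phi(x_j-a)$. ∎

Repairing the second mask as well would not help, because it has no empty row or column with probability $1-o(1)$.

### A.2 Proof of the Existence of Strong Lottery Tickets

*Proof of Theorem 2.5.* We use the identity $t=\phi(t)-\phi(-t)$ as in Malach et al. (2020), and constant neurons as in Burkholz (2022).

**Rewriting the target.** Put $x_0=1$. Let $y^{(0)}$ list each of the features $\phi(\sigma x_j)/2$ twice, for $j=0,\dots,d$ and $\sigma=\pm1$. It has $4\nu_0$ coordinates, and $x_j$ is the sum of its four features with signs $\sigma$. Put $y^{(l)}=(x^{(l)},1)$ for $1\le l<L$ and $y^{(L)}=x^{(L)}$. Then
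$$y^{(l)}=\phi\big(V^{(l)}y^{(l-1)}\big)$$
for matrices $V^{(l)}$ with entries in $[-1,1]$, and $\|y^{(l)}\|_1\le1+B_l$ for all $l$.

**Labels.** Prune all biases in layers $l\ge1$, and set $c_v=1$ for the neurons $v$ of these layers. For $1\le l<L$, label each neuron by an independent uniform coordinate of $y^{(l)}$. Outputs get their own index.

Independently, each neuron $v$ of layer $0$ keeps only its bias with probability $1/\nu_0$, in which case we set $j=0$. Otherwise it keeps only the edge from its parent $j$. It outputs $\phi(wx_j)$, where $j$ is uniform on $\{0,\dots,d\}$ and the kept parameter $w\sim U[-1,1]$ is independent of $j$.

If $|w|<1/2$, leave $v$ unlabelled. Otherwise label it by one of the two features $\phi(\operatorname{sgn}(w)x_j)/2$, chosen by a fair coin. It then outputs $c_v=2|w|\in[1,2]$ times its label. In every layer $l<L$, a neuron thus receives any given label with probability at least $1/(8\nu_l)$.

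**The count.** Fix a neuron $u$ with label $i$ in layer $l\ge1$ and a coordinate $j$ of $y^{(l-1)}$. For $v$ in layer $l-1$, let $w_{uv}$ be the source weight from $v$ to $u$. Put $Y_v=c_vw_{uv}$ if $v$ has label $j$ and this edge is present, and $Y_v=0$ otherwise.

The $Y_v$ are independent. Given $c_v\in[1,2]$, the variable $c_vw_{uv}$ has density at least $1/4$ on $[-1,1]$. So Lemma 2.4 applies with $\alpha=p_l/(32\nu_{l-1})$. By (2), the probability that no subset sum is within $\eta_l$ of $V^{(l)}_{ij}$ is at most
$$\frac{\delta}{4L\,\nu_{l-1}\,n_{S,l}}.$$
Layer $l$ has at most $4\nu_{l-1}n_{S,l}$ pairs $(u,j)$. With probability at least $1-\delta$, all pairs in all layers therefore have such a subset. Keep exactly the edges of its nonzero terms.

**The error.** Let $e_l$ be the largest absolute difference between the output of a labelled neuron $v$ of layer $l$ and $c_v$ times the value of its label, over all such $v$ and all inputs. Then $e_0=0$. Since $\phi$ is $1$-Lipschitz and $|w_{uv}|\le1$,
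$$e_l\le\eta_l(1+B_{l-1})+n_{S,l-1}\,e_{l-1}.$$
Iterating gives
$$e_L\le\sum_{l=1}^L\eta_l(1+B_{l-1})\prod_{k=l}^{L-1}n_{S,k}=\epsilon .\qquad∎$$
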